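# Symmetry and the Curse of Dimensionality: An Orbit Packing Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariance under a group is a standard remedy for the curse of dimensionality. Its benefit is well understood when the dimension is fixed and the sample size tends to infinity, but that theory does not say which groups help at a fixed accuracy in high dimension. We determine the best possible benefit for distribution-free regression of invariant Lipschitz functions on the Euclidean unit ball. Among all finite subgroups of $O(d)$, the smallest sample complexity at accuracy $\varepsilon$ is $\binom{d+\lceil 1/\varepsilon\rceil}{d}^{\Theta(1)}$. If alternating composition factors of degree above $t$ are excluded, it is $\binom{t+\lceil 1/\varepsilon\rceil}{t}^{\Theta(d/t)}$. Hence a finite group can break the curse only through large alternating factors. For compact groups with a $k$-dimensional quotient, the smallest sample complexity is $k^{\Theta(1/\varepsilon)}$ when $\varepsilon\ge k^{-1/5}$. All results hold for $\varepsilon$ below an absolute constant, and the optimal orders are attained by products of symmetric groups.

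***Keywords:*** Sample Complexity, Invariance, Metric Entropy, Group Theory.

## 1 Introduction

Lipschitz regression is a basic model of nonparametric learning. The learner observes noisy values of an unknown function and knows only that nearby inputs have similar values. In dimension $d$, accuracy $\varepsilon$ costs $\varepsilon^{-\Theta(d)}$ samples, so high-dimensional learning needs further structure.

Symmetry is a common source of such structure. The label of an image may be unchanged by shifts, and the energy of a molecule is unchanged by rotations and by relabeling identical atoms. For fixed $d$ and sufficiently many samples, a finite group $G$ multiplies the effective sample size by $|G|$ [3]. A continuous group also replaces the dimension in the rate by that of the quotient [16].

Bietti, Venturi and Bruna [3] observe that their rate for Lipschitz targets is still cursed, and ask whether it can be improved. They show that it cannot in the limit of infinitely many samples. That limit leaves out the regime in which the curse matters most, where $\varepsilon$ is fixed and $d$ grows. There, $|G|$ can be far larger than $\varepsilon^{-d}$, and the asymptotic formula gives no information.

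We therefore study the following question. *At a given accuracy, how few samples can a symmetry group make sufficient, and what must the group contain in order to avoid exponential cost?* To our knowledge, this has been open for general finite and compact groups. We answer it in the distribution-free model.

### 1.1 Our Contributions

1. For every finite $G\le O(d)$, we prove a sample complexity lower bound that the symmetric group attains up to a constant in the exponent. At fixed accuracy it equals $d^{\Theta(1/\varepsilon)}$.
2. We find the sharp dependence on the largest degree $t$ of an alternating composition factor. Subexponential sample complexity requires $t\to\infty$, and polynomial sample complexity requires $t=\Omega(d)$.
3. For every compact group with quotient dimension $k$, we prove the lower bound $k^{\Omega(1/\varepsilon)}$ for $\varepsilon\ge k^{-1/5}$, which is also sharp. In particular, learning at one small fixed accuracy is dimension-free exactly when $k$ is bounded.

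The lower bounds are the main contribution. Their constants, and the threshold on $\varepsilon$, are independent of the group, the representation and the dimension.

### 1.2 Related Works

Covering numbers of order $\delta^{-d}/|G|$ for fundamental domains were obtained by Sannai, Imaizumi and Kawano [14] for permutation groups, and by Tran and Tran-Thanh [18] for finite isometry groups at small $\delta$. We use the same device of comparing a cover with its translates. The kernel bounds of [3, 16] reach their full gain at large sample sizes. Mei, Misiakiewicz and Montanari [12] let $d$ grow, but study kernel methods under specific input distributions. Recent work analyzes canonization through covering numbers [15], and obtains dimension-free rates for permutation-invariant classes described by invariant polynomials [17]. Our question instead asks for a bound over all groups at a fixed scale.

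The closest results are geometric. Green [7] proved that the quotient of a high-dimensional sphere by a finite group has diameter at least $\pi/2-o(1)$. Gorodski, Lange, Lytchak and Mendes [6] proved a universal diameter gap for nontransitive compact groups on spheres of dimension at least two. These theorems produce distant orbits, whereas we need the optimal number of mutually distant orbits at each scale. Our analysis of primitive groups follows the strategy of these two papers and of Collins [5]. Our multiscale packing builds on Green's use of vectors with geometrically growing supports.

Babai and Pyber [1] showed that permutation groups without large alternating composition factors have exponentially many orbits on subsets. Our second result is a metric counterpart for arbitrary finite orthogonal groups. The matching upper bounds are routine consequences of the classical entropy bound for monotone functions [19].

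### 1.3 Outline

Section 2 sets up the problem. Section 3 gives the estimator and the upper bounds, Section 4 gives the lower bounds, and Section 5 discusses limitations. Proofs are in the appendix.

## 2 Preliminary and Problem Setup

### 2.1 Preliminary

**Covering numbers.** Let $V$ be a Euclidean space of dimension $d$ with unit ball $B$, and let $G\le O(V)$ be compact. Put $\rho_G(x,y)=\min_{g\in G}\|x-gy\|$. Let $N(G,\delta)$ be the least number of closed $\rho_G$-balls of radius $\delta$ covering $B$. Their centers may be taken in $B$. Write
$$h(G,q)=\log N(G,1/q).$$

We use two elementary facts. First, $B$ contains $N(G,\delta)$ points at pairwise $\rho_G$-distances greater than $\delta$. Second, if $x,x'$ are i.i.d. points of $B$, then
$$\Pr\{\rho_G(x,x')\le 2\delta\}\ge 1/N(G,\delta). \tag{1}$$
The first follows by taking a maximal packing. The second follows by applying Cauchy–Schwarz to the cells of a cover.

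**The rate function.** For $a,b>0$, define
$$\psi(a,b)=a\log(1+b/a)+b\log(1+a/b).$$
It is symmetric, increasing in each argument, and homogeneous of degree one. Thus $\psi(a,b)/a$ decreases in $a$, and $\psi$ is subadditive in each argument. Also,
$$a\log(1+b/a)\le\psi(a,b)\le a\log(1+b/a)+a. \tag{2}$$
For positive integers, $\log\binom{a+b}{a}$ lies between a constant multiple of $\psi(a,b)$ and $\psi(a,b)$ itself. Finally, if $\min(a,b)\ge w^2$ with $w\ge1$, then
$$\psi(a,b)\ge\psi(w,\max(a,b))\ge \tfrac w4\log(ab). \tag{3}$$

**Groups.** The *quotient dimension* $k(G)$ is $d$ minus the largest dimension of an orbit. It equals the Hausdorff dimension of $V/G$. For $t\ge4$, let $\Gamma_t$ be the class of finite groups with no composition factor $\mathrm{Alt}(\ell)$ with $\ell>t$. This class is closed under normal subgroups and quotients.

A *block system* is a decomposition of $V$ into nonzero orthogonal subspaces that $G$ permutes. The stabilizer of a block induces a group on that block, called its *block group*. We call $G$ *primitive* if its only block system is $\{V\}$.

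A block system of a block group can be transported by $G$ to refine the original system. Hence, in a system with the largest number of blocks, every block group is primitive. If $G$ is transitive on $s$ blocks with block group $H\le O(W)$, we may identify $V$ with $W^s$ so that $G\le H\wr\mathrm{Sym}(s)$.

**Constants.** We write $X\gtrsim Y$ if $X\ge cY$ for all $q\ge q_0$, where $c,q_0>0$ are absolute. Every comparison function $\varphi$ below satisfies $\varphi(q/C)\gtrsim\varphi(q)$ for a fixed constant $C$. So $h(G,Cq)\gtrsim\varphi(q)$ implies $h(G,q)\gtrsim\varphi(q)$. The constants are adjusted only a bounded number of times.

### 2.2 Problem formulation

The learner knows $G$ and receives $n$ independent copies of $(X,Y)\in B\times[0,1]$. The law $\mu$ of $X$ is arbitrary. The regression function $f(x)=\mathbb E[Y\mid X=x]$ satisfies two assumptions.

**Assumption 1 (Lipschitz continuity).** $|f(x)-f(y)|\le\|x-y\|$ for all $x,y\in B$.

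**Assumption 2 (Invariance).** $f(gx)=f(x)$ for all $g\in G$ and $x\in B$.

Together they say that $f$ is 1-Lipschitz for $\rho_G$. The *sample complexity* $n(G,\varepsilon)$ is the least $n$ for which some estimator achieves
$$\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\le\varepsilon^2$$
for every such distribution. The estimator may be randomized and computationally unbounded.

### 2.3 A warm-up: the volume bound

For finite $G$, the translates of a $\rho_G$-cover form a Euclidean cover. Comparing volumes gives
$$N(G,\delta)\ge\delta^{-d}/|G|.$$
For $\mathrm{Sym}(d)$ this is vacuous once $\delta\ge e/d$.

The order of the group can also be misleading. Let a product of $d/2$ large cyclic groups rotate $d/2$ orthogonal planes. Its order is arbitrarily large, but it preserves the $d/2$ planar norms, so its covering number remains exponential. A bound at fixed accuracy must therefore use the structure of the action.

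## 3 The `OrbitHistogram` estimator and its analysis

The usual histogram rule, applied in the quotient, is sufficient for our upper bounds.

> **Algorithm 1: `OrbitHistogram`**
>
> 1. Choose a smallest $\rho_G$-cover of $B$ of radius $\varepsilon/2$.
> 2. Assign each point of $B$ to the first ball containing it.
> 3. On each resulting cell, predict the mean of the observed labels, or $0$ if there are none.

**Proposition 1.** *For every compact $G$ and $0<\varepsilon\le1/3$,*
$$\tfrac12N(G,3\varepsilon)\le n(G,\varepsilon)\le 2\varepsilon^{-2}N(G,\varepsilon/2).$$
*Algorithm 1 attains the upper bound.*

For $1\le t\le d$, split the coordinates into $\lceil d/t\rceil$ sets of size at most $t$. Let $G_{d,t}$ be the product of the symmetric groups on these sets. In particular, $G_{d,d}=\mathrm{Sym}(d)$.

**Theorem 2.** *There are absolute constants $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$,*
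$$\log n(G_{d,t},\varepsilon)\le C\,\frac dt\,\psi(t,1/\varepsilon).$$

Both statements are proved in Appendix A. Sorting turns each set of coordinates into a monotone sequence. When $t>1/\varepsilon$, such a sequence has about $\log(1+\varepsilon t)$ relevant dyadic ranges, and each costs $O(1/\varepsilon)$ entropy on average.

## 4 Sample Complexity Lower Bounds

No finite group improves the exponent in Theorem 2 by more than a constant factor.

**Theorem 3 (Finite groups).** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold for every finite $G\le O(d)$ and every $\varepsilon\le\varepsilon_0$.*

*(i)* $\log n(G,\varepsilon)\ge c\,\psi(d,1/\varepsilon)$.

*(ii) If $G\in\Gamma_t$, then* $\log n(G,\varepsilon)\ge c\,\frac dt\,\psi(t,1/\varepsilon)$.

Combining this with Theorem 2, for $4\le t\le d$ we obtain
$$\min_{G\le O(d),\ G\in\Gamma_t}\log n(G,\varepsilon)=\Theta\!\left(\frac dt\log\binom{t+\lceil1/\varepsilon\rceil}{t}\right).$$

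**Theorem 4 (Compact groups).** *There are absolute constants $c,\varepsilon_0>0$ such that every compact $G\le O(d)$ with quotient dimension $k$ satisfies*
$$\log n(G,\varepsilon)\ge c\,\psi(k^{1/4},1/\varepsilon)\qquad(\varepsilon\le\varepsilon_0).$$
*Consequently, for $k^{-1/5}\le\varepsilon\le\varepsilon_0$, the minimum of $n(G,\varepsilon)$ over all $d$ and all compact $G\le O(d)$ with $k(G)=k$ is $k^{\Theta(1/\varepsilon)}$.*

**Corollary 5.** *Fix $\varepsilon\le\varepsilon_0$, and consider compact groups $G_d\le O(d)$ as $d\to\infty$.*

*(i) $n(G_d,\varepsilon)$ is bounded if and only if $k(G_d)$ is bounded.*

*(ii) Suppose the groups are finite, and let $t_d\ge4$ be least with $G_d\in\Gamma_{t_d}$. If $n(G_d,\varepsilon)=e^{o(d)}$, then $t_d\to\infty$. If $n(G_d,\varepsilon)=d^{O(1)}$, then $t_d=\Omega(d)$.*

The proofs occupy Appendices B–E and have three ingredients. First, a packing of one block yields a much larger packing of many permuted blocks, because vectors can be placed at scales that no permutation can confuse. Second, a primitive group either is small enough for a volume bound, or essentially acts on matrices and preserves their sorted row norms or singular values. Third, for a group in $\Gamma_t$, we pass to the smallest blocks of dimension above $t$. Each of these carries more entropy than the remaining permutations can remove.

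## 5 Conclusion

We determined the largest reduction in sample complexity that a finite orthogonal symmetry can give for distribution-free Lipschitz regression, and how it depends on alternating composition factors. At fixed accuracy, the same limit holds for continuous symmetries, with the quotient dimension in place of $d$.

The bounds are sharp up to constants in the exponent. We have not optimized these constants or $\varepsilon_0$, and the lower bounds rely on the classification of finite simple groups. A large alternating factor is necessary but not sufficient, as $\mathrm{Sym}(d/2)$ acting on half of the coordinates shows. For infinite groups, we do not know whether $k^{1/4}$ can be replaced by $k$ at all accuracies.

# Appendix

## A Analysis of `OrbitHistogram`

### A.1 Proof of Proposition 1

Consider a cell of mass $p>0$ that receives $\nu$ samples. The range of $f$ on the cell has length at most $\varepsilon$, so its conditional variance is at most $\varepsilon^2/4$. Given $\nu$, the prediction has mean squared error at most $1/(\nu+1)$ relative to the cell mean, including when $\nu=0$.

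Since $\mathbb E[1/(\nu+1)]\le1/((n+1)p)$, the risk is at most
$$\varepsilon^2/4+N(G,\varepsilon/2)/(n+1).$$
This proves the upper bound.

For the lower bound, let $\delta=3\varepsilon$. Take $M=N(G,\delta)$ points $x_i$ at pairwise distances greater than $\delta$, and let $\mu$ be uniform on them. For uniformly random $\sigma\in\{0,1\}^M$, use noiseless labels from
$$f_\sigma(x)=\max_i\big(\sigma_i\delta-\rho_G(x,x_i)\big)_+.$$
This function satisfies both assumptions, and $f_\sigma(x_i)=\sigma_i\delta$. If $n\le M/2$, at least half of the points are unseen. The Bayes risk is then at least $\delta^2/8>\varepsilon^2$. ∎

### A.2 Proof of Theorem 2

Let $p=\lceil d/t\rceil$. Let $\mathcal M$ be the set of $p\times t$ arrays of Euclidean norm at most one whose rows are nonnegative and nonincreasing.

Sort each set of coordinates of $x\in B$. Its positive part, and its negative part read backwards, belong to $\mathcal M$ after padding with zeros. Thus $N(G_{d,t},2\delta)$ is at most the square of the Euclidean $\delta$-covering number of $\mathcal M$. We cover $\mathcal M$ at radius $2/q$, where $q$ is an integer.

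**Case $q\ge t$.** Round the entries down to multiples of $1/(q\sqrt{pt})$. The error is at most $1/q$. The resulting integer array has nonincreasing rows and total sum at most $qpt$.

Partitions with at most $t$ parts have generating function $\prod_{i\le t}(1-z^i)^{-1}$. Taking $z=e^{-1/q}$ bounds the number of arrays by
$$e^{pt}\prod_{i\le t}(1-e^{-i/q})^{-p}\le e^{pt}\prod_{i\le t}(1+q/i)^p=e^{pt}\binom{t+q}{t}^p.$$
Its logarithm is $O(p\psi(t,q))$.

**Case $q<t$.** By the previous case, the first $q$ columns cost entropy $O(pq)$ at radius $1/q$. Put $L=\lceil\log_2(t/q)\rceil$ and pad the rows with zeros. Let $I_0=\{1,\dots,q\}$ and $I_j=\{2^{j-1}q+1,\dots,2^jq\}$ for $1\le j\le L$. For row $a$, define
$$v_{aj}=x_{a,2^{j-1}q}\sqrt{|I_j|},\qquad u_{aj}=\lceil v_{aj}\sqrt{pL}\rceil.$$
Monotonicity gives $v_{aj}^2\le2\|x_{a,I_{j-1}}\|^2$. Therefore $\sum v_{aj}^2\le2$ and $\sum u_{aj}\le3pL$. There are at most $2^{4pL}$ possible arrays $u$.

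By [19, Theorem 2.7.5], monotone sequences in $[0,1]^\ell$ have a Euclidean cover of radius $\eta\sqrt\ell$ and size $e^{O(1/\eta)}$. Given $u$, the piece $x_{a,I_j}$ is monotone, with values in $[0,u_{aj}/\sqrt{pL|I_j|}]$. It can therefore be covered at radius $1/(q\sqrt{pL})$ with entropy $O(qu_{aj})$.

These pieces together have error at most $1/q$. The total entropy is $O(pqL)=O(p\psi(t,q))$.

In both cases $h(G_{d,t},q)\lesssim(d/t)\psi(t,q)$. Proposition 1 and the inequality $\psi(t,q)\ge\log q$ finish the proof. ∎

## B Packing Orbits

**Lemma 6 (Comparisons).** *Let $G,K\le O(V)$ be compact.*

*(i) $h(G,q)\ge\log(q/2)$. If $K\le G$, then $h(K,q)\ge h(G,q)$.*

*(ii) Suppose $g_1,\dots,g_J\in O(V)$, and every element of $G$ is within $\eta$ in operator norm of $\bigcup_jKg_j$. Then $N(K,\delta+\eta)\le J\,N(G,\delta)$.*

*(iii) If $H$ is a block group of $G$, then $h(G,3q)\ge h(H,q)$.*

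*Proof.* For (i), the norms of the points of a $\rho_G$-ball of radius $1/q$ lie in an interval of length $2/q$. The second assertion is immediate.

For (ii), apply all the $g_j$ to the centers of a $\rho_G$-cover.

For (iii), let $x,y$ lie in the block. If $g$ moves the block, then
$$\|x-gy\|^2=\|x\|^2+\|y\|^2\ge\|x-y\|^2/2.$$
Thus $\rho_G(x,y)\ge\rho_H(x,y)/\sqrt2$. Apply (1) to the uniform distribution on a packing, using $1/\sqrt2>2/3$. ∎

Two consequences of (ii) will be used repeatedly:
$$h(G,q)\ge h(K,q)-\log[G:K]\quad\text{for }K\le G, \tag{4}$$
$$h(G,q)\ge (\dim V)\log(q/2)-\log J. \tag{5}$$
In (5), $J$ is the size of any $1/q$-net of $G$ in operator norm. Note that every subgroup of $O(b)$ has such a net of size at most $(3q)^{b^2}$.

**Lemma 7 (Direct sums).** *Suppose $G$ preserves each summand of an orthogonal decomposition $V=\bigoplus_iV_i$, and induces $G_i$ on $V_i$. For $q\ge2e^4$,*
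$$h(G,3q)\ge\tfrac18\sum_ih(G_i,q).$$

*Proof.* Put $h_i=h(G_i,q)\ge4$ and $\bar h=\sum_ih_i$. In the unit ball of $V_i$, choose $e^{h_i}$ points separated by more than $1/q$. Draw $\xi_i$ uniformly and independently from these sets, and let $x=(\sqrt{h_i/\bar h}\,\xi_i)_i\in B$.

For an independent copy $x'$, let $Z=\sum_ih_i\mathbf 1\{\xi_i=\xi_i'\}$. If $Z<\bar h/2$, then $\rho_G(x,x')\ge1/(\sqrt2q)>2/(3q)$. Markov's inequality for $e^{Z/2}$ gives
$$\Pr\{Z\ge\bar h/2\}\le e^{-\bar h/4}\prod_i(1+e^{-h_i/2})\le e^{-\bar h/8}.$$
Now apply (1). ∎

**Lemma 8 (Multiscale packing).** *Let $H\le O(W)$ and $q\ge4$. Suppose the shell $\{1/2\le\|x\|\le1\}$ contains $M\ge16$ points at pairwise $\rho_H$-distances at least $1/q$. Then, for an absolute constant $c>0$,*
$$h(H\wr\mathrm{Sym}(s),3q)\ge c\,\psi(s,M).$$

*Proof.* Let $r=\min(s,\lfloor M/16\rfloor)$. Let $L\ge1$ be the largest integer with $r\sum_{j<L}16^j\le s$. Draw $\xi_{ji}$ independently and uniformly from the $M$ points, for $0\le j<L$ and $1\le i\le r$.

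Form $x\in W^s$ by listing $16^j$ copies of
$$4^{-j}\xi_{ji}/\sqrt{rL}$$
for every $(j,i)$, and padding with zeros. Then $\|x\|\le1$.

Let $x'$ be an independent copy. Call $(j,i)$ *matched* if $\xi_{ji}\in\{\xi'_{j1},\dots,\xi'_{jr}\}$. If $(j,i)$ is unmatched, each of its copies has $\rho_H$-distance at least $4^{-j}/(q\sqrt{rL})$ from every entry of $x'$. For entries at level $j$, this follows from separation. For all other entries, including zeros, the norms differ by at least $4^{-j}/(4\sqrt{rL})$.

Each unmatched pair therefore contributes at least $1/(q^2rL)$ to the squared distance, under every group element. If fewer than half of the pairs are matched, the orbit distance exceeds $2/(3q)$.

Given $x'$, the pairs are matched independently, each with probability at most $r/M$. The probability that at least half are matched is at most $2^{rL}(r/M)^{rL/2}$. By (1),
$$h(H\wr\mathrm{Sym}(s),3q)\ge\frac{rL}2\log\frac M{4r}.$$
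If $r=s$, then $M\ge16s$, and the right side is at least $c\psi(s,M)$ by (2). Otherwise $M/32\le r\le M/16$, and maximality gives $L\ge c(1+\log(1+s/M))$. Again (2) applies. ∎

For large $q$, every $H$ admits
$$M\ge\max\{q/2,\ e^{h(H,q)/2}\}. \tag{6}$$
The first bound comes from points on a ray. For the second, take $N=e^{h(H,q)}\ge q/2$ points of the ball separated by more than $1/q$. At most one has norm at most $1/(2q)$. Hence some dyadic shell contains at least $(N-1)/\lceil\log_2(2q)\rceil\ge\sqrt N$ of them. Scale that shell up.

**Lemma 9 (Permuted blocks).** *Fix $\alpha\in(0,1]$. Suppose $H\le O(m)$, $q\ge q_0(\alpha)$ and $h(H,q)\ge\alpha\psi(m,q)$. For every $t\ge\max(s,m)$,*
$$h(H\wr\mathrm{Sym}(s),3q)\ge c(\alpha)\,\frac{sm}t\,\psi(t,q).$$

*Proof.* Both $s\psi(m,q)$ and $m\psi(s,q)$ are at least $(sm/t)\psi(t,q)$. By Lemma 8, it suffices to compare $\psi(s,M)$ with one of them, where $M$ satisfies (6). Set $w=32/\alpha$ and assume $q\ge w^2$.

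If $m\le w^2$, then
$$\psi(s,M)\ge\psi(s,q)/2\ge m\psi(s,q)/(2w^2).$$

If $M\ge s^2$, then
$$\psi(s,M)\ge(s/2)\log M\ge\alpha s\psi(m,q)/4.$$

In the remaining case, (3) and (6) give $(mq)^4\le M<s^2$. Thus $mq<\sqrt s$, and (2) gives
$$\psi(s,M)\ge\psi(s,mq)\ge\tfrac12mq\log s\ge\tfrac14m\psi(s,q).\qquad∎$$

**Definition 10.** Let $\Delta_w=\{x\in\mathbb R^w:x_1\ge\dots\ge x_w\ge0,\ \|x\|\le1\}$. A *chamber of size $w$* for $G$ is a map $\iota:\Delta_w\to B$ satisfying $\rho_G(\iota x,\iota y)\ge\|x-y\|$.

The set $\Delta_w$ is isometric to the unit ball modulo $\{\pm1\}\wr\mathrm{Sym}(w)$. By Lemma 8 and (6), a chamber of size $w$ implies
$$h(G,q)\gtrsim\psi(w,q). \tag{7}$$

Let $Y_\ell=\{x\in\mathbb R^\ell:\sum_ix_i=0\}$.

**Lemma 11 (Centered point clouds).** *For $\ell$ above an absolute constant and $1\le b\le\sqrt\ell$, the group $G=\mathrm{Sym}(\ell)\times O(b)$ acting on $Y_\ell\otimes\mathbb R^b$ satisfies $h(G,q)\gtrsim b\,\psi(\ell,q)$.*

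*Proof.* Let $P$ be $\mathrm{Sym}(\ell)$ acting on $(\mathbb R^b)^\ell$. The trivial group on $\mathbb R^b$ has entropy at least $b\log q\ge\psi(b,q)/2$. Lemma 9 with $t=\ell$ gives
$$h(P,3q)\gtrsim b\psi(\ell,q).$$
Put $v=\min(\ell,q^{b/4})$. Lemma 8 and (6) also give
$$h(P,3q)\gtrsim\psi(\ell,q^{b/2})\ge\psi(v,q^{b/2})\ge\tfrac14vb\log q. \tag{8}$$

Now $(\mathbb R^b)^\ell=(Y_\ell\otimes\mathbb R^b)\oplus\mathbb R^b$, and $P$ fixes the second summand. Cover that summand's unit ball and $O(b)$ at radius $1/(9q)$. Lemma 6(ii) yields
$$h(G,9q)\ge h(P,3q)-(b^2+b)\log(27q).$$
For $q\ge16$ we have $v/b\ge\min(\sqrt\ell,q^{1/4})$. By (8), the subtracted term is at most $h(P,3q)/2$ once $\ell$ and $q$ exceed absolute constants. ∎

## C Primitive Groups

We use the following known results.

**(G1)** If a nonabelian finite simple group $T$ is not alternating and has a nontrivial complex projective representation of degree $r$, then $\log|T|=O(\log^2r)$. This follows from the classification and [8]. Every nonabelian finite simple group satisfies $|\mathrm{Out}\,T|\le|T|$ [6, Lemma 17]. Alternating groups and compact simple Lie groups have outer automorphism groups of order at most 6.

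**(G2)** For large $\ell$, a nontrivial irreducible projective representation of $\mathrm{Alt}(\ell)$ either is $Y_\ell\otimes\mathbb C$ or has degree at least $\ell(\ell-3)/4$ [6, Lemma 15]. Also, $\mathrm{Aut}(\mathrm{Alt}(\ell))=\mathrm{Sym}(\ell)$.

**(G3)** For a compact simple Lie algebra of large rank $\ell$, a nontrivial irreducible complex representation of dimension at most $\ell^{5/2}$ is, up to duality, the natural module, a constituent of its symmetric or exterior square, or the adjoint module. By Weyl's dimension formula, all others have dimension $\Omega(\ell^3)$; compare [9, Theorem 5.1].

**Lemma 12.** *Let $H\le O(W)$ be compact and primitive, with $m=\dim W$. There is an absolute constant $m_0$ such that at least one of the following holds.*

*(a) $h(H,q)\gtrsim m\log q$.*

*(b) $m\ge m_0$ and $W\cong Y_\ell\otimes\mathbb R^b$, where $\ell>m^{0.9}$ and $b\le2m^{0.1}$. Moreover,*
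$$\mathrm{Alt}(\ell)\trianglelefteq H\le\mathrm{Sym}(\ell)\times O(b),\qquad h(H,q)\gtrsim b\psi(\ell,q).$$

*(c) $H$ is infinite and $h(H,q)\gtrsim\psi(m^{1/3},q)$.*

*(d) The identity component $H^\circ$ has a normal subgroup $S=SO(a)$, $SU(a)$ or $Sp(a)$, with $a>10$. As an $S$-module, $W\cong(\mathbb F^a)^b$, where $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ respectively. Moreover, $b<a$ and $h(H,q)\gtrsim\psi(b,q)$.*

*Proof.* If $m<m_0$, Lemma 6(i) gives (a). Assume from now on that $m$ is large.

**First step: an abelian normal subgroup.** Every closed normal subgroup of $H$ acts isotypically on the real space $W$, since its isotypic components form a block system.

Let $A$ be a maximal abelian normal subgroup. It is closed. Being isotypic, it lies either in $\{\pm I\}$ or in a circle $\{I\cos\theta+J\sin\theta\}$, where the complex structure $J$ is determined up to sign. The centralizer $H^+$ of $A$ in $H$ therefore has index at most two. By maximality of $A$, every normal subgroup of $H$ between $A$ and $H^+$ has center $A$.

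**Second step: a tensor decomposition.** Consider the nontrivial closed subgroups of $H^+/A$ that are normal in $H/A$. Each contains a minimal one, since closed subgroups of a compact Lie group satisfy the descending chain condition.

A minimal one is finite or connected. If finite, it is elementary abelian or a product of nonabelian simple groups. If connected, it is not a torus, because the 2-torsion of a torus is characteristic. Its center is then trivial, so it is a product of centerless simple compact Lie groups.

Take any finite direct product of these minimal subgroups, and write it as
$$R/A=E\times T_1\times\dots\times T_u.$$
Here $E$ is finite abelian, and each $T_i$ is nonabelian simple, finite or Lie. Let $R_0,R_1,\dots,R_u$ be the preimages of the factors.

Commutators between different $R_i$ lie in the central subgroup $A$, and so define bimultiplicative pairings of the factors. These pairings are trivial because the $T_i$ are perfect. Thus the $R_i$ commute with each other.

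Let $U$ be an irreducible constituent of $W\otimes\mathbb C$ under $R$. All constituents are $U$ or $\bar U$. Hence $U$ is faithful, and exactly the elements of $Z(R)=A$ act on it as scalars. We obtain
$$U=U_0\otimes\dots\otimes U_u,$$
where $R_i$ acts irreducibly on $U_i$, giving a faithful projective representation of $R_i/A$. Put $r_i=\dim U_i$.

Since $Z(R_0)=A$, each element of $R_0\setminus A$ is conjugate to a nontrivial scalar multiple of itself, and so has trace zero on $U_0$. Character orthogonality gives $|E|=r_0^2$. Therefore
$$\prod_i r_i\le m,\qquad |E|\le m^2,\qquad u\le\log_2m. \tag{9}$$

These bounds allow us to choose $R/A$ with as many minimal factors as possible. The centralizer of $R$ in $H^+$ is closed and normal in $H$, and meets $R$ in $A$. It must equal $A$, since otherwise it would supply another factor.

The subgroup of $H^+$ acting on $R/A$ by inner automorphisms has index at most $|\mathrm{Aut}\,E|\,u!\prod_i|\mathrm{Out}\,T_i|$. It is the product of $R$ and the subgroup acting trivially on $R/A$. Modulo $A$, the latter embeds by commutators into $\mathrm{Hom}(R/A,A)=\mathrm{Hom}(E,A)$, which has order at most $|E|$. Using $|\mathrm{Aut}\,E|\le|E|^{\log_2|E|}$, (G1) and (9), we conclude that
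$$\log[H:R]=O(\log^2m). \tag{10}$$

For a Lie factor $T_i$, let $S_i$ be the connected simple subgroup covering it, so that $R_i=AS_i$. Call a factor *large* if it is alternating of degree above $m^{0.9}$, or Lie of dimension above $m^{0.9}$.

**Third step: no large factor.** By (G1) and (9), the logarithms of the orders of the finite factors sum to $O(m^{0.9}\log^2m)$.

Every element of a Lie factor $S_i$ is conjugate to $\exp(\sum_j\theta_jX_j)$, where $|\theta_j|\le\pi$ and the skew operators $X_j$ correspond to the simple coroots. There are at most $m$ of these. The representation theory of $\mathfrak{sl}_2$ gives $\|X_j\|_{\rm op}\le m$. Hence $S_i$ is the exponential image of the operator-norm ball of radius $\pi m^2$ in its Lie algebra.

The exponential is 1-Lipschitz on skew operators. So $S_i$ has an $\eta$-net of size at most $(3\pi m^2/\eta)^{\dim T_i}$. The group $A$ has one of size at most $7/\eta$.

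Take $\eta=1/(q(u+1))$, and multiply these nets together with coset representatives. By (10), this gives a $1/q$-net of $H$ whose size has logarithm
$$O(m^{0.9}\log^2m\,\log q).$$
For $m\ge m_0$, inequality (5) gives (a).

**Fourth step: a large alternating factor.** Suppose $T_1=\mathrm{Alt}(\ell)$ with $\ell>m^{0.9}$. Since $r_1\le m<\ell(\ell-3)/4$, (G2) identifies $U_1$ projectively with $Y_\ell\otimes\mathbb C$. The commutator subgroup of $R_1$ is therefore a copy of $\mathrm{Alt}(\ell)$ acting in this standard way.

There cannot be two such factors, as $(\ell-1)^2>m$. So this copy is normal in $H$, and $W\cong Y_\ell\otimes\mathbb R^b$ with $b=m/(\ell-1)$. Its centralizer in $O(W)$ is $O(b)$, by Schur's lemma. Its normalizer is $\mathrm{Sym}(\ell)\times O(b)$, by (G2). Lemma 11 gives (b).

**Fifth step: a large Lie factor.** Suppose $\dim T_1>m^{0.9}$. Then $S=S_1$ is locally isomorphic to $SO(a)$, $SU(a)$ or $Sp(a)$, with $a\ge cm^{0.45}$.

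By (9), at most two factors are isomorphic to $T_1$. Also $|\mathrm{Out}\,T_1|\le2$ in large rank. So a subgroup of index at most four in $H$ lies in $SD$, where $D$ is the centralizer of $S$ in $O(W)$.

All complex constituents under $S$ are $U_1$ or $\bar U_1$. Hence $W\cong Y^b$ for one real irreducible module $Y$. By (G3), the possibilities are as follows, with $D$ determined by Schur's lemma.

| $Y$ | Action of $S$ | $D$ |
|---|---|---|
| $\mathbb F^a$ | $x\mapsto gx$ | $U(b,\mathbb F)$ |
| Traceless Hermitian $a\times a$ matrices over $\mathbb F$, or the Lie algebra of $S$ | $X\mapsto gXg^*$ | $O(b)$ |
| Symmetric or skew-symmetric $a\times a$ matrices, with $\mathbb F=\mathbb C$ | $X\mapsto gXg^{\mathsf T}$ | $U(b)$ |

Place the $b$ components of an element of $W$ side by side in one matrix. The invariant inner product on $Y$ is unique up to scale, so we may take the norm to be the Frobenius norm.

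The group $SD$ acts by left and right multiplication by unitary matrices, and so preserves the sorted singular values. These form a 1-Lipschitz map by Mirsky's inequality [2, 11]. Over $\mathbb H$, apply that inequality to the associated real matrices.

In the first row of the table, diagonal matrices give a chamber of size $\min(a,b)$. In the other rows, send $x\in\Delta_{\lfloor a/2\rfloor}$ to the element with first component
$$\tfrac1{\sqrt2}\,\mathrm{diag}(x_1Q,\dots,x_{\lfloor a/2\rfloor}Q)$$
and zeros elsewhere. Here $Q$ is $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, as appropriate. The singular values are the numbers $x_i/\sqrt2$, each repeated twice, followed by zeros. This gives a chamber of size $\lfloor a/2\rfloor$.

Apply (7) and (4). The loss of $\log4$ is absorbed for large $q$. We obtain (d) in the first row when $b<a$, and (c) in every other case. ∎

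## D Lower Bound for Finite Groups

By Proposition 1 and Lemma 6(i), it suffices to prove the bounds of Theorem 3 for $h(G,q)$, with $q$ in place of $1/\varepsilon$.

### D.1 Proof of Theorem 3(i)

A finite primitive group in dimension $m$ satisfies (a) or (b) of Lemma 12. Each implies $h(H,q)\gtrsim\psi(m,q)$, since $m\log q\gtrsim\psi(m,q)$ and $b\psi(\ell,q)\ge\psi(b\ell,q)$.

If $G$ is irreducible, choose a block system with the largest number of blocks. The action on the blocks is transitive, and the block group is primitive. Lemma 9 with $t=d$ gives the required bound.

For general $G$, apply Lemma 7 to an irreducible decomposition and use subadditivity of $\psi$. Thus every finite $G\le O(d)$ satisfies
$$h(G,q)\gtrsim\psi(d,q). \tag{11}$$
This proves (i). ∎

### D.2 Proof of Theorem 3(ii)

We need two bounds for a permutation group $P$ of degree $s$.

- If $P$ is primitive as a permutation group and does not contain $\mathrm{Alt}(s)$, then $|P|\le4^s$ [13].
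- If $P\in\Gamma_t$, then $|P|\le(t!)^{(s-1)/(t-1)}\le t^s$ [10, Corollary 1.5].

Put $\varphi=\psi(t,q)/t$. We must show $h(G,q)\gtrsim d\varphi$. Note that
$$\varphi\lesssim\log q,\qquad \psi(m,q)\ge m\varphi\quad(m\le t).$$
By Lemma 7 we may assume that $G$ is irreducible, and by (11) that $d>t$.

**First step: choosing the blocks.** Among block systems whose blocks have dimension greater than $t$, choose one with the smallest block dimension $u$. The trivial system is allowed. Write it as $V=U_1\oplus\dots\oplus U_p$, and let $H$ be the block group on $U_1$. The group $H$ is irreducible.

Let $K\trianglelefteq G$ be the kernel of the action on the blocks, and let $K_j$ be its image on $U_j$. The actions of the $K_j$ are conjugate. Moreover,
$$K_1\trianglelefteq H,\qquad K_1\in\Gamma_t,\qquad [G:K]\le t^p.$$
We claim that
$$h(K_1,q)\gtrsim u\varphi. \tag{12}$$

**Second step: $H$ is primitive.** Case (a) of Lemma 12 gives (12) immediately.

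In case (b), suppose first that $\mathrm{Alt}(\ell)\le K_1$. It is normal in $K_1$, so $\ell\le t$. Hence
$$h(K_1,q)\ge h(H,q)\gtrsim b\psi(\ell,q)\ge b\ell\varphi\ge u\varphi.$$

Otherwise the two normal subgroups $K_1$ and $\mathrm{Alt}(\ell)$ intersect trivially, so they commute. Thus $K_1\le O(b)$, with $b^2\le4u^{0.2}$ and $u\ge m_0$. By (5),
$$h(K_1,q)\ge u\log(q/2)-b^2\log(3q)\gtrsim u\log q\gtrsim u\varphi.$$

**Third step: $H$ is not primitive.** Choose a block system $U_1=W_1\oplus\dots\oplus W_s$ for $H$ with $s\ge2$ as small as possible. The induced permutation group $P\le\mathrm{Sym}(s)$ is then primitive. This system yields a finer block system for $G$, so the common dimension $m$ of the $W_i$ is at most $t$.

If $s\le t$, then (11) and Lemma 9 give
$$h(K_1,q)\ge h(H,q)\gtrsim sm\varphi=u\varphi.$$

Suppose $s>t$, so that $s\ge5$. If $P$ does not contain $\mathrm{Alt}(s)$, then $|P|\le4^s$. If it does, the image of $K_1$ in $P$ is trivial, because it is normal and has no composition factor $\mathrm{Alt}(s)$.

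In both cases a subgroup of index at most $4^s$ in $K_1$ preserves every $W_i$. Lemma 7, (11) and (4) give
$$h(K_1,3q)\ge cs\psi(m,q)-s\log4\gtrsim s\psi(m,q)\ge u\varphi.$$
Here we used $\psi(m,q)\ge\log q$. This proves (12).

**Fourth step: restoring the permutations.** By Lemma 7, (12) and (4),
$$h(G,3q)\ge p\,(cu\varphi-\log t),$$
where $u\varphi\ge\psi(t,q)$.

The ratio $\psi(t,q)/\log t$ tends to infinity as $q\to\infty$, uniformly in $t\ge4$. Indeed, for any fixed $w$, use (3) when $t\ge w^2$, and use $\psi(t,q)\ge\log q$ when $t<w^2$. The term $\log t$ is therefore absorbed once $q$ exceeds an absolute constant. We obtain $h(G,q)\gtrsim pu\varphi=d\varphi$. ∎

## E Lower Bound for Compact Groups

### E.1 Proof of Theorem 4

Choose a block system $V=W_1\oplus\dots\oplus W_r$ with $r$ maximal. Its block groups $H_i$ are primitive. Assign to each one a valid case of Lemma 12.

Set $w_i=(\dim W_i)^{1/3}$ in cases (a)–(c). In case (d), write $W_i=(\mathbb F_i^{a_i})^{b_i}$, let $S_i$ be the corresponding classical group, and set $w_i=b_i$. Let
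$$w=\max(r,w_1,\dots,w_r).$$

**First step: entropy in terms of $w$.** Choose unit vectors $e_i\in W_i$. The sorted list of block norms is invariant and 1-Lipschitz, so $x\mapsto\sum_ix_ie_i$ is a chamber of size $r$. Also, $h(H_i,q)\gtrsim\psi(w_i,q)$ in every case of Lemma 12. By (7) and Lemma 6(iii),
$$h(G,q)\gtrsim\psi(w,q). \tag{13}$$

It remains to compare $w$ with $k$. We construct a subspace of dimension at most $20w^4$ that meets every orbit.

**Second step: separating the large classical factors.** Call a block *big* if it has type (d) and $a_i>4w$. Every other block has dimension at most $\max(w^3,16w^2)$. The total dimension of the other blocks is therefore at most $16w^4$.

The group $G^\circ$ preserves each block and maps onto $H_i^\circ$. For each big block, $S_i$ is thus the image of a unique connected simple normal subgroup $\Sigma_i$ of $G^\circ$.

Consider the image of $\Sigma_i$ on another big block $W_j$. If nontrivial, it is a connected simple normal subgroup of $H_j^\circ$, so it either equals $S_j$ or commutes with $S_j$. The second possibility is excluded by
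$$\dim U(b_j,\mathbb F_j)\le3w^2<a_i(a_i-1)/2\le\dim\Sigma_i.$$
Hence $\Sigma_i$ acts trivially on $W_j$ unless $\Sigma_i=\Sigma_j$.

**Third step: a subspace meeting every orbit.** Group the big blocks according to their factor $\Sigma$. For $a>10$, the Lie algebra determines $(\mathbb F,a)$, and its automorphisms preserve the natural real module up to isomorphism. The blocks belonging to $\Sigma$ therefore form a module $(\mathbb F^a)^{\beta_\Sigma}$. Furthermore,
$$\sum_\Sigma\beta_\Sigma\le rw\le w^2.$$

If $\beta_\Sigma<a$, an element of $\Sigma$ moves any $\beta_\Sigma$ vectors into the span of the first $\beta_\Sigma$ coordinate vectors. If $\beta_\Sigma\ge a$, the whole module has real dimension at most $4\beta_\Sigma^2$. In both cases, a subspace of dimension at most $4\beta_\Sigma^2$ meets every $\Sigma$-orbit in that module.

These moves can be made one after another, since different factors fix each other's big blocks. Add all the remaining blocks to the resulting subspaces. We obtain a subspace $\Lambda$ that meets every $G$-orbit and satisfies
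$$\dim\Lambda\le16w^4+4\sum_\Sigma\beta_\Sigma^2\le20w^4.$$

The quotient $V/G$ is a Lipschitz image of $\Lambda$, so $k\le20w^4$. Now (13) gives $h(G,q)\gtrsim\psi(k^{1/4},q)$, and Proposition 1 gives the stated lower bound.

Finally, if $q=1/\varepsilon\le k^{1/5}$, then (2) yields
$$\psi(k^{1/4},q)\ge\tfrac1{20}q\log k,\qquad \psi(k,q)=O(q\log k).$$
Theorem 2 for $\mathrm{Sym}(k)$ acting on $\mathbb R^k$ gives the matching upper bound. ∎

### E.2 Proof of Corollary 5

(i) Theorem 4 gives $\log n(G,\varepsilon)\ge c\log k(G)$, so bounded sample complexity forces bounded quotient dimension.

Conversely, $V/G$ is a $k$-dimensional Alexandrov space of nonnegative curvature. By Bishop–Gromov comparison, the volume of a ball of radius $R$ about any point, divided by $R^k$, is nonincreasing in $R$ [4]. The usual packing argument gives $N(G,\delta)\le(5/\delta)^k$ for $\delta\le1$. Proposition 1 then bounds $n(G,\varepsilon)$ in terms of $k$ and $\varepsilon$ alone.

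(ii) Since $\psi(t,1/\varepsilon)\ge\log t$, Theorem 3(ii) gives
$$\log n(G_d,\varepsilon)\ge c\,\frac d{t_d}\log t_d.$$
If the left side is $o(d)$, then $t_d\to\infty$. If it is $O(\log d)$, then first $t_d=\Omega(d/\log d)$. Hence $\log t_d=\Omega(\log d)$, and the same inequality gives $t_d=\Omega(d)$. ∎
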